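# Polynomial likelihood at linear degree for smoothed targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant, the degree needed to turn a polynomial projection of a likelihood ratio into a genuine likelihood ratio. The reference is a Gaussian or the uniform law on the binary cube, and the target has been smoothed by a fixed, arbitrarily small amount of noise. If the likelihood ratio before smoothing has norm at most $B$, a sum of squares of degree $O(m+\log(B/\eta))$ matches all moments up to order $m$ exactly and lies within $\eta$ of the true ratio. The constant depends on the noise but not on the dimension, and the order of the degree is optimal. Exact matching remains possible when only a low-degree projection of the ratio is bounded. In two applications, we obtain positive density expansions as accurate as orthogonal ones, and we show that after noise a low-degree likelihood ratio bound is witnessed by an actual distribution with the same moments.

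## 1 Introduction

Moments determine the orthogonal projection of a likelihood ratio on polynomials, but this projection generally takes negative values. Almeida, Masini and Schneider (2019), henceforth AMS, replace it by the sum of squares (s.o.s.) of minimum norm that has the prescribed moments. They call it the polynomial likelihood ratio (PLR). Their analysis assumes that the degree is high enough for the program to be feasible. It gives no bound on that degree or on the accuracy lost to positivity. Nor does it quantify the cost of using s.o.s. polynomials in several variables, where they form only a part of the non-negative cone.

In this paper, we answer these questions for Gaussian and binary references and smoothed targets. To match $m$ moments, it suffices to raise the degree by a constant factor, whatever the dimension. At such a degree, the PLR is as accurate as the orthogonal projection, up to an exponentially small term. Neither the smoothing nor the use of several squares can be dispensed with.

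Positivity has a long history in the literature on density expansions. Gallant and Nychka (1987) use a single squared polynomial, and Jondeau and Rockinger (2001) restrict the coefficients of a Gram–Charlier series. Filipović, Mayerhofer and Schneider (2013) keep the moments and give up positivity.

The same projection is studied in high-dimensional statistics as the *low-degree likelihood ratio* (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019). Its norm is used as a surrogate for the $\chi^2$ divergence, typically in problems where the true divergence is enormous. Hsieh et al. (2026) derive rigorous consequences of bounds on this norm under permutation symmetry. Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018) correct moments exactly on the cube, at a cost at least exponential in the number of moments. The PLR suggests asking whether the surrogate is itself the divergence of some distribution with the same moments. We show that after noise it is, up to an exponentially small error, with no symmetry assumption.

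The closest work on the technical side concerns semidefinite relaxations. Lee, Raghavendra and Steurer (2015) approximate functions on the cube by squares, with degree polynomial in the inverse accuracy. Exponential lower bounds for such relaxations have since been obtained by Kothari and Lin (2026) and in the preprint [ELB]. Theorem 3.4 of [ELB] approximates a noisy positive semidefinite function on the cube by a positive semidefinite polynomial. It does so through a factor that retains a fixed fraction of the noise. Our Proposition A.3 takes its form from that idea, and we claim no priority for approximation by squares after noise. We prove the version we need in full. What is new here, to our knowledge, is exact moment matching with control of the $L^2$ norm, at the optimal order of degree, including for targets that have no square-integrable ratio.

The paper is organized as follows. Section 2 states the results and shows in what sense they are sharp. Section 3 applies them to density expansions and to low-degree likelihood ratios. Section 4 concludes. Appendix A constructs the sums of squares, and Appendix B contains the remaining proofs.

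## 2 Polynomial likelihood at linear degree

### 2.1 Set-up and notation

Let $\mathcal P$ be the standard Gaussian law on $D=\mathbb R^d$ or the uniform law on $D=\{-1,1\}^d$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2_{\mathcal P}$, and $\|f\|_r=(\int|f|^r\,d\mathcal P)^{1/r}$ for $r>0$. The orthonormal polynomials $h_\alpha$ are products of normalized Hermite polynomials in the first case, and the monomials $x^\alpha$ with $\alpha\in\{0,1\}^d$ in the second.

Denote by $f^{\le m}$ the projection of $f$ on polynomials of degree at most $m$, and put $f^{>m}=f-f^{\le m}$. For even $n$, let $M_n$ be the closed convex cone of sums of squares of polynomials of degree at most $n/2$.

For $\rho\in(0,1)$, a *noisy copy* $y$ of $x$ is defined as follows.

- In the Gaussian case, $y=\rho x+\sqrt{1-\rho^2}\,z$ with $z$ standard normal.
- On the cube, the coordinates of $x$ are flipped independently with probability $(1-\rho)/2$.

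The operator $T_\rho f(x)=\mathbb E[f(y)\mid x]$ is self-adjoint and satisfies $T_\rho h_\alpha=\rho^{|\alpha|}h_\alpha$.

For a probability measure $\mathcal Q_0$ with finite moments up to order $n$, put
$$L_0^{\le n}:=\sum_{|\alpha|\le n}\Big(\int h_\alpha\,d\mathcal Q_0\Big)h_\alpha .$$
This is the projection of $d\mathcal Q_0/d\mathcal P$ when that ratio is square integrable, but it is defined even for singular $\mathcal Q_0$. The *smoothed target* $\mathcal Q$ is the law of a noisy copy of $x\sim\mathcal Q_0$. Its projection is $L^{\le n}=T_\rho L_0^{\le n}$.

For $m\le n$, the PLR $\xi$ of $\mathcal Q$ solves
$$\underset{\xi\in M_n}{\text{minimize}}\ \ \|\xi\|^2,\quad\text{subject to}\quad \xi^{\le m}=L^{\le m}. \tag{1}$$
The constraint says that $\xi\,d\mathcal P$ is a probability measure with the same moments as $\mathcal Q$ up to order $m$. If (1) is feasible, its solution is unique.

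### 2.2 Positive completion of a projection

The following notion covers both likelihood ratios and their projections.

**Definition 2.1 (Pseudo-ratio).** A function $\ell\in L^2_{\mathcal P}$ is a *pseudo-ratio of order $n$* if $(\ell,1)=1$ and $(\ell,\sigma)\ge0$ for all $\sigma\in M_n$.

A square-integrable likelihood ratio is a pseudo-ratio of every order. The polynomial $L_0^{\le n}$ is a pseudo-ratio of order $n$, since $(L_0^{\le n},\sigma)=\int\sigma\,d\mathcal Q_0$ for $\sigma\in M_n$.

Throughout, $m\ge1$ is an integer, $B\ge1$, $0<\eta\le1$, and
$$\Lambda:=m+\log(B/\eta).$$

**Theorem 2.2 (Completion).** *For each $\rho\in(0,1)$ there is a constant $C_\rho\geq1$ with the following property in every dimension $d$. Let $n\ge C_\rho\Lambda$ be even, and let $\ell$ be a pseudo-ratio of order $n$ with $\|\ell\|\le B$. Then there is $\sigma\in M_n$ with*
$$\sigma^{\le m}=(T_\rho\ell)^{\le m}\qquad\text{and}\qquad\|\sigma-T_\rho\ell\|\le\eta .$$
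*More generally, the first condition can be replaced by $\sigma^{\le m}=\mu$, for any polynomial $\mu$ of degree at most $m$ with $\|\mu-(T_\rho\ell)^{\le m}\|\le e^{-C_\rho\Lambda}$.*

The last statement places the moments of the target in the interior of the attainable set. It thus gives a quantitative counterpart of the feasibility that AMS assume.

### 2.3 Properties of the minimum-norm solution

**Theorem 2.3 (Price of positivity).** *Let $n\ge C_\rho\Lambda$ be even, and let $\mathcal Q$ be the smoothed version of $\mathcal Q_0$.*

*(i) If $\|L_0^{\le n}\|\le B$, then program (1) is feasible and*
$$\|\xi-L^{\le m}\|\le\rho^{m+1}B+\eta .$$

*(ii) If $\|d\mathcal Q_0/d\mathcal P\|\le B$, then with $L=d\mathcal Q/d\mathcal P$,*
$$\Big(\|\xi-L\|^2+\|\xi-L^{\le m}\|^2\Big)^{1/2}\le\|L^{\le m}-L\|+2\eta. \tag{2}$$
*If $L^{\le m}$ is replaced in (1) by an estimate of degree at most $m$ within distance $e^{-C_\rho\Lambda}$, the program stays feasible and $\|\xi-L\|\le\|L^{\le m}-L\|+2\eta$ still holds.*

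By (2), the PLR is never less accurate than the orthogonal projection by more than $2\eta$. A correction $\xi-L^{\le m}$ that is large enough relative to $\eta$ even reduces the error. The choice $\eta=\rho^m$ gives $\|\xi-L\|\le3B\rho^m$ at a degree proportional to $m+\log B$.

### 2.4 Sharpness

**Proposition 2.4.** *Fix $\rho\in(0,1)$.*

*(i) (Degree.) Let $B\ge\sqrt2$. If the first conclusion of Theorem 2.2 holds at degree $n$, in all dimensions, for all likelihood ratios $\ell$ with $\|\ell\|\le B$, then $n\ge c_\rho\Lambda$, where $c_\rho>0$ depends only on $\rho$.*

*(ii) (Smoothing.) Theorem 2.2 is false for $\rho=1$, already for the Gaussian reference with $d=1$ and $m=2$.*

*(iii) (Several squares.) For the Gaussian reference with $d=1$, there are a bounded likelihood ratio $\ell$ and a constant $A$ such that $\|\psi^2-T_\rho\ell\|\ge e^{-A\sqrt n}$ for all large $n$ and all real polynomials $\psi$ of degree at most $n/2$.*

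A single square, as in Gallant and Nychka (1987), may therefore need degree of order $\log^2(1/\eta)$. The semidefinite parameterization needs only order $\log(1/\eta)$.

## 3 Applications

### 3.1 Density expansions

Let $dX_t=-\frac12X_t\,dt+dW_t$ be a stationary Ornstein–Uhlenbeck process in $\mathbb R^d$. Condition it on a scenario $\{X_0\in E\}$, where $E$ is any measurable set of positive probability. The law of $X_\Delta$ is then a smoothed target with $\rho=e^{-\Delta/2}$ and $B=\mathcal P(E)^{-1/2}$.

By Theorem 2.3, its PLR exists and satisfies (2) at a degree proportional to
$$m+\log\frac1{\eta\,\mathcal P(E)} .$$
The factor of proportionality depends only on $\Delta$. Neither the number of coordinates nor the shape of $E$ enters.

Rotational symmetry carries the result over to some of the Gamma references that AMS use on the half-line.

**Corollary 3.1 (Gamma reference).** *Let $k$ be a positive integer and take $\Gamma(k/2,1)$ as the reference. Let $Y$ be the square-root diffusion $dY_t=(k/2-Y_t)\,dt+\sqrt{2Y_t}\,dW_t$, and suppose the likelihood ratio of $Y_0$ has norm at most $B$. There is a constant $C_\Delta$, depending only on $\Delta>0$, such that for $n\ge C_\Delta\Lambda$ some polynomial of degree at most $n$, non-negative on $\mathbb R_+$, matches the moments of $Y_\Delta$ up to order $m$. The one of minimum norm satisfies (2), with $L$ the likelihood ratio of $Y_\Delta$.*

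### 3.2 Distributions from low-degree likelihood ratios

Any distribution $\mathcal Q'$ that shares the moments of $\mathcal Q$ up to order $m$ satisfies
$$1+\chi^2(\mathcal Q'\,\|\,\mathcal P)\ge\|L^{\le m}\|^2 ,$$
by Bessel's inequality. After noise, this bound is essentially attained.

**Corollary 3.2 (Low-degree norms are divergences).** *Fix $\rho\in(0,1)$. Consider a sequence of pairs $(\mathcal P,\mathcal Q_0)$ of arbitrary dimensions, and even degrees $n\to\infty$, such that $\log\|L_0^{\le n}\|=o(n)$. Put $m=\lfloor n/(4C_\rho)\rfloor$. For all large $n$, the smoothed target $\mathcal Q$ has exactly the same moments up to order $m$ as a distribution $\mathcal Q'$ with likelihood ratio in $M_n$ and*
$$1+\chi^2(\mathcal Q'\,\|\,\mathcal P)\le\|L^{\le m}\|^2+e^{-cn},$$
*where $c>0$ depends only on $\rho$. If $\|L_0^{\le n}\|$ is bounded, $\mathcal Q'$ is contiguous to $\mathcal P$. If $\|L_0^{\le n}\|\to1$, the total variation distance between $\mathcal Q'$ and $\mathcal P$ tends to zero.*

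The target itself may be asymptotically singular with respect to $\mathcal P$. Its moments up to order $m$ are nevertheless those of an alternative that no test can detect with vanishing error, however much computation it uses.

For example, let $\mathcal Q_0$ be the law of $\vartheta+z$, with a random signal $\vartheta$ and independent standard Gaussian noise $z$. Then $\mathcal Q$ is the law of $\rho\vartheta+z$, so smoothing only weakens the signal by the factor $\rho$. With $\vartheta'$ an independent copy of $\vartheta$,
$$\|L_0^{\le n}\|^2=\mathbb E\sum_{j\le n}\frac{\langle\vartheta,\vartheta'\rangle^j}{j!}$$
(Kunisky, Wein and Bandeira, 2019, Theorem 2.6). Whenever this quantity is bounded along degrees $n\to\infty$, as in the spiked models treated there, Corollary 3.2 produces an undetectable model with the moments of the slightly weakened one.

## 4 Conclusion

For smoothed targets and Gaussian or binary references, positivity and exact moments together cost a constant factor in the degree. The restriction to sums of squares does not change this, in any dimension.

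It is the degree that is free of the dimension; the size of the semidefinite program is not. The constant $C_\rho$ is not optimized and necessarily diverges as $\rho\to1$. The results also do not cover the jump-diffusion or the generalized hyperbolic reference in the applications of AMS. The sharp dependence on $\rho$ and the extension to such references remain open.

## References

Almeida, C., Masini, R., and Schneider, P. (2019). Constrained polynomial likelihood. arXiv:1910.14009.

Alon, N., Goldreich, O., and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

[ELB] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence (2026). arXiv:2612.35578.

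Epperson, J. B. (1989). The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.* 87.

Eskenazis, A., and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. arXiv:1902.02406.

Filipović, D., Mayerhofer, E., and Schneider, P. (2013). Density approximations for multivariate affine jump-diffusion processes. *J. Econometrics* 176.

Gallant, A. R., and Nychka, D. W. (1987). Semi-nonparametric maximum likelihood estimation. *Econometrica* 55.

Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method.* PhD thesis, Cornell University.

Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S., and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

Jondeau, E., and Rockinger, M. (2001). Gram–Charlier densities. *J. Econom. Dynam. Control* 25.

Kothari, P. K., and Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

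Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lee, J. R., Raghavendra, P., and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. arXiv:1411.6317.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

O'Donnell, R., and Zhao, Y. (2018). On closeness to $k$-wise uniformity. *APPROX/RANDOM.*

Weissler, F. B. (1979). Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.* 32.

## Appendix A. Sums of squares after smoothing

We use three classical inequalities. They hold for both references in every dimension.

**(H1)** (Bonami, 1970; Nelson, 1973.) We have $\|T_\rho f\|\le\|f\|_{1+\rho^2}$. If $f$ has degree at most $m$, then $\|f\|_4\le3^{m/2}\|f\|$, and hence $\|f\|\le3^m\|f\|_1$ by Hölder's inequality.

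**(H2)** (Borell, 1982.) For $f,g\ge0$, we have $(f,T_\rho g)\ge\|f\|_{1-\rho}\|g\|_{1-\rho}$.

**(H3)** (Weissler, 1979; Epperson, 1989.) For complex $\zeta$ in the lens $\Omega=\{|\zeta+i/\sqrt3|<2/\sqrt3,\ |\zeta-i/\sqrt3|<2/\sqrt3\}$, the operator $T_\zeta:h_\alpha\mapsto\zeta^{|\alpha|}h_\alpha$ is a contraction on complex $L^4_{\mathcal P}$.

Relations between functions are understood almost everywhere. This suffices because the law of $y$ given $x$ is absolutely continuous with respect to $\mathcal P$. For vectors, $|\cdot|$ is the Euclidean norm.

### A.1 Expansion in the noise

Let $p\in(0,1)$, let $y$ be a noisy copy of $x$ with parameter $\sqrt{1-p}$, and put $z=(y-\sqrt{1-p}\,x)/\sqrt p$. Given $x$, the functions $h_\beta(z)$ form an orthonormal basis for the law of $y$. On the cube this holds because the $z_i$ are independent and two-valued, with mean zero and variance one.

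For a bounded vector-valued function $u$, define
$$W^p_\beta u(x):=\mathbb E[u(y)h_\beta(z)\mid x],\qquad W^pu:=(W_\beta^pu)_\beta .$$
Then $W_0^p=T_{\sqrt{1-p}}$, and Parseval's identity gives, pointwise,
$$|W^pu|^2=T_{\sqrt{1-p}}\,|u|^2. \tag{3}$$
For real $k\geq 0$, let $\Pi_k$ be the orthogonal projection that keeps the components with $|\beta|\le k$. The next identity is the binomial splitting familiar from beam splitters in quantum optics.

**Lemma A.1.** *Let $1-p''=(1-p)(1-p')$ and $q=p/p''$. With $\gamma=\beta+\beta'$,*
$$W^{p'}_{\beta'}W^p_\beta=\Big[\binom{\gamma}{\beta}q^{|\beta|}(1-q)^{|\beta'|}\Big]^{1/2}W^{p''}_{\gamma}. \tag{4}$$
*On the cube, $W_\gamma^{p''}$ is read as zero if $\gamma\notin\{0,1\}^d$.*

*Proof.* The addition formula for Hermite polynomials, or expansion of the product $y^\alpha$ on the cube, gives
$$W^p_\beta h_\alpha=\Big[\binom\alpha\beta p^{|\beta|}(1-p)^{|\alpha-\beta|}\Big]^{1/2}h_{\alpha-\beta}$$
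for $\beta\le\alpha$, and zero otherwise. Apply this twice, and use $\binom\alpha\beta\binom{\alpha-\beta}{\beta'}=\binom\alpha\gamma\binom\gamma\beta$ and $(1-p)p'=(1-q)p''$. This proves (4) on each $h_\alpha$. Both sides are bounded on $L^2_{\mathcal P}$ by (3). ∎

As a result, a function truncated in one round of noise loses very little, pointwise, to a slightly more generous truncation in the next.

**Lemma A.2.** *In the notation of Lemma A.1, suppose that $a>0$ and*
$$\frac{\sqrt{k'}-a}{\sqrt{1-q}}\ge\frac{\sqrt k+a}{\sqrt q}. \tag{5}$$
*Then $v=\Pi_kW^pu$ satisfies*
$$|(I-\Pi_{k'})W^{p'}v|^2\le e^{-a^2}\,T_{\sqrt{1-p''}}\,|u|^2 .$$

*Proof.* Let $S_N$ be binomial with parameters $N$ and $q$. By (4) and Vandermonde's identity, the left side equals
$$\sum_\gamma|W^{p''}_\gamma u|^2\;\mathbb P\big(S_{|\gamma|}\le k,\ |\gamma|-S_{|\gamma|}>k'\big).$$
By (3), it suffices to bound each probability by $e^{-a^2}$.

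Chernoff's bound for the tail beyond $t$ of a binomial variable with mean $\nu$ has exponent
$$t\log(t/\nu)-t+\nu\ge(\sqrt t-\sqrt\nu)^2 .$$
If $\sqrt{qN}\ge\sqrt k+a$, this gives $\mathbb P(S_N\le k)\le e^{-a^2}$. Otherwise (5) gives $\sqrt{k'}\ge\sqrt{(1-q)N}+a$, and then $\mathbb P(N-S_N>k')\le e^{-a^2}$. ∎

### A.2 A smooth factor

**Proposition A.3.** *There is an absolute constant $C$ with the following property. Let $\rho\in(0,1)$, $0<\delta\le1/2$, and $\delta\le F\le1$. Put $\bar\rho=(1-(1-\rho^2)/14)^{1/2}$. Then there is a function $w$, with values in a finite-dimensional Euclidean space, such that $|w|\le\delta^{-C}$ and*
$$(1-\delta)\,T_\rho F\le|T_{\bar\rho}w|^2\le T_\rho F .$$

*Proof.* We apply the noise in rounds. In each round we rescale the current factor to the correct length, expand it in the noise, and truncate. The truncations are graded as in a Nash–Moser scheme.

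*Step 1: the schedule.* Let $J$ be the least integer with $2^J\ge14\log(1/\delta)$. For $-J<j\le J$, let $\pi_j$ be proportional to $2^{|j|/2}$, with $\sum_j\pi_j=1-\rho^2$. Summing the geometric series gives
$$\pi_j\ge\tfrac17(1-\rho^2)\,2^{(|j|-J)/2}. \tag{6}$$
Put
$$R_j=1-\sum_{i\le j}\pi_i,\qquad p_j=\pi_j/R_{j-1},\qquad F_j=T_{\sqrt{R_j}}F .$$
Then $F_{-J}=F$, $F_J=T_\rho F$, and $F_j=T_{\sqrt{1-p_j}}F_{j-1}$.

Let $a_j^2=6\cdot2^{|j|}$, and define
$$r_{-J+1}=0,\qquad r_{j+1}=r_j+a_j\big(\pi_j^{-1/2}+\pi_{j+1}^{-1/2}\big),\qquad k_j=\pi_jr_j^2 .$$
For the pair $(p,p')=(p_j,p_{j+1})$, we have $q=\pi_j/(\pi_j+\pi_{j+1})$. Hence (5) holds with equality for $(k,k',a)=(k_j,k_{j+1},a_j)$.

By (6), with absolute constants $C_1,C_2$,
$$r_J\le\frac{C_1}{\sqrt{1-\rho^2}}\sum_{|j|\le J}2^{|j|/2}\,2^{(J-|j|)/4}\le\frac{C_2\,2^{J/2}}{\sqrt{1-\rho^2}} .$$
Since $\pi_J\le1-\rho^2$ and $2^J\le28\log(1/\delta)$, it follows that
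$$k_J\le28\,C_2^2\log(1/\delta). \tag{7}$$

*Step 2: the iteration.* Start from the constant $v_{-J}=\sqrt\delta$, and put
$$u_j=\sqrt{F_j}\,\frac{v_j}{|v_j|},\qquad v_{j+1}=\Pi_{k_{j+1}}W^{p_{j+1}}u_j .$$
Define positive numbers $c_j$ by
$$c_j=\tfrac34\exp(-2^{|j|})\quad(j\le0),\qquad 1-c_j^2=(1-c_0^2)^{2^j}\quad(j\ge0).$$
We claim that
$$c_j\sqrt{F_j}\le|v_j|\le\sqrt{F_j}. \tag{8}$$
In particular, each $u_j$ is well defined. For $j=-J$, the claim follows from $\delta\le F\le1$ and $c_{-J}\le\sqrt\delta$.

Assume (8) for some $j<J$, and abbreviate $W=W^{p_{j+1}}$ and $\Pi=\Pi_{k_{j+1}}$. By (3), $|Wu_j|^2=F_{j+1}$. Therefore
$$F_{j+1}-|v_{j+1}|^2=|(I-\Pi)Wu_j|^2,$$
which proves the upper bound for $j+1$.

For the lower bound, split $u_j=(u_j-v_j)+v_j$. The vectors $u_j$ and $v_j$ point in the same direction, so $|u_j-v_j|\le(1-c_j)\sqrt{F_j}$. By (3),
$$|(I-\Pi)W(u_j-v_j)|\le(1-c_j)\sqrt{F_{j+1}} .$$
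For $j>-J$, Lemma A.2 with $u=u_{j-1}$ gives
$$|(I-\Pi)Wv_j|\le e_j\sqrt{F_{j+1}},\qquad e_j:=\exp(-3\cdot2^{|j|}).$$
For $j=-J$ the left side is zero, because $v_{-J}$ is constant. It thus remains to check that
$$(1-c_j+e_j)^2\le1-c_{j+1}^2 . \tag{9}$$

If $j<0$, then $e_j\le c_j/2$, and
$$1-(1-c_j/2)^2\ge\tfrac34c_j=c_{j+1}^2 .$$
If $j\ge0$, we use $c_j\geq c_0$, $c_0/2>e^{-2}$ and $1-c_0^2>e^{-1}$ to obtain
$$c_j(1-c_j)\ge\tfrac12c_0(1-c_0^2)^{2^j}\ge e^{-2-2^j}\ge e_j .$$
Hence $1-c_j+e_j\le1-c_j^2$, whose square is $1-c_{j+1}^2$. This proves (9), and so (8).

Since $c_0^2>1/14$, we have $1-c_J^2\le\exp(-2^J/14)\le\delta$. Consequently
$$(1-\delta)T_\rho F\le|v_J|^2\le T_\rho F .$$

*Step 3: the last factor is smooth.* Write $v_J=\Pi_kW^pu$, with $k=k_J$, $p=p_J$ and $u=u_{J-1}$. Then $|u|\le1$, and $p\ge(1-\rho^2)/7$ by (6). Identity (4), with first parameter $p/2$ and $\beta'=0$, gives
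$$W^p_\beta=2^{|\beta|/2}\,T_{\tilde\rho}W_\beta^{p/2},\qquad \tilde\rho^2=\frac{1-p}{1-p/2}\le1-\frac p2\le\bar\rho^2 .$$
Thus $v_J=T_{\bar\rho}w$, where
$$w=T_{\tilde\rho/\bar\rho}\big(2^{|\beta|/2}W^{p/2}_\beta u\big)_{|\beta|\le k}.$$
By (3), $|w|^2\le2^k$. Now (7) gives $|w|\le\delta^{-C}$. ∎

### A.3 Approximation in mean square

To control a square in $L^2$, we must approximate its factor in $L^4$. The next lemma is a dual form of the heat-smoothing estimate of Eskenazis and Ivanisvili (2020, Theorem 11), and the conformal map is taken from their approach.

**Lemma A.4.** *For $\bar\rho\in(0,1)$ there is $\lambda\in(0,1)$, depending only on $\bar\rho$, with the following property. For every bounded $w:D\to\mathbb R^N$ and every integer $k\ge0$, there is a polynomial map $\psi$ of degree at most $k$ with*
$$\|T_{\bar\rho}w-\psi\|_4\le\frac{\lambda^{k+1}}{1-\lambda}\,\|w\|_4 .$$

*Proof.* Let $\Phi$ map the unit disc conformally onto $\Omega$, with $\Phi(0)=0$ and $\Phi'(0)>0$. By symmetry, $\Phi$ has real Taylor coefficients and $\bar\rho=\Phi(\lambda)$ for some $\lambda\in(0,1)$.

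For scalar $f\in L^4_{\mathcal P}$, the map $\omega\mapsto T_{\Phi(\omega)}f$ is holomorphic with values in $L^4_{\mathcal P}$. This is clear for polynomials, and follows in general from their density and (H3). Write its Taylor series as $\sum_j\omega^jA_jf$. Cauchy's estimate and (H3) give $\|A_jf\|_4\le\|f\|_4$. Since $\Phi(\omega)^{|\alpha|}$ vanishes to order $|\alpha|$ at zero, $A_jf$ is a polynomial of degree at most $j$.

The real operator $T_{\bar\rho}-\sum_{j\le k}\lambda^jA_j$ therefore has norm at most $\lambda^{k+1}/(1-\lambda)$ on $L^4_{\mathcal P}$. To pass to vectors, apply it to $\langle w,Z\rangle$, with $Z$ standard normal in $\mathbb R^N$, and average the fourth powers over $Z$. ∎

**Proposition A.5.** *For $\rho\in(0,1)$ there is $K_\rho$, independent of $d$, with the following property. If $0<\varepsilon\le1/2$ and $n\ge K_\rho\log(1/\varepsilon)$ is even, then for every non-negative $g\in L^2_{\mathcal P}$ there is $\sigma\in M_n$ with $\|T_\rho g-\sigma\|\le\varepsilon\|g\|$.*

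*Proof.* Assume $\|g\|=1$. Put $r=1+\rho^2$ and $H=(4/\varepsilon)^{r/(2-r)}$. By (H1),
$$\|T_\rho(g-\min(g,H))\|\le\|g\,\mathbf 1_{\{g>H\}}\|_r\le H^{1-2/r}=\varepsilon/4 .$$
Let $\delta=\varepsilon/(8H)$ and $F=\max(\delta,\min(g/H,1))$. Then $|HF-\min(g,H)|\le H\delta$.

Proposition A.3 gives $v=T_{\bar\rho}w$ with $|v|\le1$, $0\le T_\rho F-|v|^2\le\delta$, and $|w|\le\delta^{-C}$. Lemma A.4 then gives a polynomial map $\psi$ with $\|v-\psi\|_4\le\delta$. Its degree is at most a constant times $\log(1/\delta)$, and hence at most a constant times $\log(1/\varepsilon)$, both constants depending only on $\rho$. By the Cauchy–Schwarz inequality,
$$\big\||v|^2-|\psi|^2\big\|\le\|v-\psi\|_4\,\|v+\psi\|_4\le3\delta .$$
Thus $\sigma=H|\psi|^2$ satisfies $\|T_\rho g-\sigma\|\le\varepsilon/4+5H\delta\le\varepsilon$. ∎

## Appendix B. Proofs

### Theorem 2.2

*Proof.* Put $\tau=\rho^{1/3}$ and $s=(1+\tau)/(1-\tau)$, and define
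$$\kappa=\tau^m(3^mB)^{-s},\qquad\theta=\frac{\eta}{2B},\qquad\varepsilon=\frac{\theta\kappa}{6B}.$$
Both $\log(1/\varepsilon)$ and $\log(2/(\theta\kappa))$ are at most a constant times $\Lambda$, the constant depending only on $\rho$. We can therefore choose $C_\rho\geq 1$ so that
$$n\ge K_\tau\log(1/\varepsilon)\qquad\text{and}\qquad e^{-C_\rho\Lambda}<\theta\kappa/2 .$$

*Step 1: a smoothed pseudo-ratio is almost non-negative.* Write $T_\tau\ell=g-b$, where $g$ and $b$ are the positive and negative parts. By Proposition A.5, there is $\sigma\in M_n$ with $\|T_\tau b-\sigma\|\le\varepsilon\|b\|$. Since $(\ell,\sigma)\ge0$,
$$-\|b\|^2=(T_\tau\ell,b)=(\ell,T_\tau b)\ge-\varepsilon B\|b\| .$$
Hence $\|b\|\le\varepsilon B$. Moreover $\|g\|\le B$ and $\|g\|_1\ge1$. With $G=T_\tau g\ge0$, we obtain
$$\|T_\rho\ell-T_\tau G\|\le\varepsilon B. \tag{10}$$

*Step 2: $G$ gives weight to every polynomial.* Let $\varphi$ have degree at most $m$ and $\|\varphi\|=1$. For any nonzero $f\in L^2_{\mathcal P}$, Hölder's inequality gives
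$$\|f\|_{1-\tau}\ge\|f\|_1^{s}\,\|f\|^{1-s}.$$
For $f=g$, the right side is at least $B^{-s}$. For $f=T_\tau\varphi$, it is at least $3^{-ms}\|T_\tau\varphi\|\ge3^{-ms}\tau^m$, by (H1). Then (H2) yields
$$(|T_\tau\varphi|,G)\ge\kappa. \tag{11}$$

*Step 3: the moments can be moved in every direction.* The function
$$G_\varphi=G\,\big(1+\theta\operatorname{sgn}T_\tau\varphi\big)$$
is non-negative and has norm at most $2B$. By Proposition A.5, there is $\sigma_\varphi\in M_n$ within $2\varepsilon B$ of $T_\tau G_\varphi$. Together with (10), this gives
$$\big\|\sigma_\varphi-T_\rho\ell-\theta\,T_\tau(G\operatorname{sgn}T_\tau\varphi)\big\|\le3\varepsilon B=\theta\kappa/2 .$$
It follows, using (11) for the second inequality, that
$$\|\sigma_\varphi-T_\rho\ell\|\le\theta B+\theta\kappa/2\le\eta,\qquad(\varphi,\sigma_\varphi-T_\rho\ell)\ge\theta\kappa/2 . \tag{12}$$

Consider the set
$$\mathcal S=\big\{(\sigma-T_\rho\ell)^{\le m}:\ \sigma\in M_n,\ \|\sigma-T_\rho\ell\|\le\eta\big\}.$$
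It is a compact convex subset of the finite-dimensional space of polynomials of degree at most $m$. By (12), its support function is at least $\theta\kappa/2$ in every unit direction $\varphi$. Hence $\mathcal S$ contains the ball of radius $\theta\kappa/2$ about zero. This proves both statements. ∎

### Theorem 2.3

*Proof.* Take $\ell=L_0^{\le n}$ in case (i), and $\ell=d\mathcal Q_0/d\mathcal P$ in case (ii). In both cases $(T_\rho\ell)^{\le m}=L^{\le m}$, so the polynomial $\sigma$ of Theorem 2.2 is feasible for (1).

Since $\xi$ has minimum norm in a convex set containing $\sigma$, we have $(\xi,\sigma-\xi)\ge0$. Equivalently, $\|\sigma-\xi\|^2+\|\xi\|^2\le\|\sigma\|^2$. Subtracting the squared norm of the common low-degree part gives
$$\big(\|\sigma-\xi\|^2+\|\xi^{>m}\|^2\big)^{1/2}\le\|\sigma^{>m}\|\le\|(T_\rho\ell)^{>m}\|+\eta. \tag{13}$$

Now $\xi^{>m}=\xi-L^{\le m}$ and $\|(T_\rho\ell)^{>m}\|\le\rho^{m+1}B$, which proves (i).

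In case (ii), $T_\rho\ell=L$ and $\|\sigma-L\|\le\eta$. Thus (2) follows from (13) and the triangle inequality. For estimated moments, use the last statement of Theorem 2.2. Inequality (13) is unchanged, and it gives the stated bound on $\|\xi-L\|$. ∎

### Proposition 2.4

*Proof.* (i) The likelihood ratio $\ell_k=1+\prod_{i\le k}\operatorname{sgn}x_i$ has norm $\sqrt2$. The coefficient of $x_1\cdots x_k$ in the orthonormal expansion of $T_\rho\ell_k$ is $(\rho\,\mathbb E|x_1|)^k\ge(\rho/2)^k$. Taking $k=m$ shows that $n\ge m$. Taking $k=n+1$ shows that $\eta\ge(\rho/2)^{n+1}$.

Next let $\ell=\prod_{i\le k}(1+\operatorname{sgn}x_i)$ with $k=\lfloor2\log_2B\rfloor$. Then $\|\ell\|\le B$ and $\|T_\rho\ell\|^2\ge(1+\rho^2/2)^k$. Any $\sigma\in M_n$ of mean one has $\|\sigma\|\le3^n$, by (H1). Hence
$$3^n+1\ge(1+\rho^2/2)^{k/2}.$$
Since $n\ge1$, these three bounds together give $n\ge c_\rho\Lambda$.

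(ii) Let $\mathcal Q_0$ be the point mass at zero. Then $\|L_0^{\le n}\|^2=\sum_{k\le n}h_k(0)^2\le n+1$. Whatever the constant, the hypothesis of Theorem 2.2 thus holds for large $n$, with $m=2$, $\eta=1$ and $B=\sqrt{n+1}$. But no probability density has second moment zero.

(iii) Let $\ell$ be proportional to $1+\cos x$. Then $F=T_\rho\ell$ is proportional to $1+e^{-(1-\rho^2)/2}\cos\rho x$. This entire function has a simple complex zero, which lies in some disc $|\zeta|<R$.

With $Z$ standard normal, $\sqrt{k!}\,h_k(\zeta)=\mathbb E(\zeta+iZ)^k$. Applying $t^k\le(\sqrt k/e)^ke^{t\sqrt k}$ with $t=R+|Z|$ gives
$$|h_k(\zeta)|\le2e^{R\sqrt k}\qquad\text{for }|\zeta|\le R.$$
The Hermite coefficients of $F$ decay geometrically, so $F^{\le n}\to F$ uniformly on this disc.

Suppose that $\|\psi_n^2-F\|<e^{-(R+1)\sqrt n}$ for infinitely many $n$, with $\deg\psi_n\le n/2$. On the disc, along these $n$,
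$$|\psi_n^2-F^{\le n}|\le2\sqrt{n+1}\,e^{-\sqrt n}\to0 .$$
By Hurwitz's theorem, $\psi_n^2$ then has a simple zero for large $n$, which is impossible. So $A=R+1$ works. ∎

### Corollary 3.1

*Proof.* Realize $Y$ as $|X|^2/2$, where $X$ is the Ornstein–Uhlenbeck process of Section 3.1 in $\mathbb R^k$, started from a rotation-invariant law. Likelihood ratios of $Y$ correspond isometrically to radial likelihood ratios of $X$.

Apply Theorem 2.2 with $\rho=e^{-\Delta/2}$ and with $2m$ in place of $m$, and average the resulting $\sigma$ over the orthogonal group. The average is a polynomial in $|x|^2/2$ that is non-negative on $\mathbb R_+$ and has degree at most a constant times $\Lambda$. It has the moments of $Y_\Delta$ up to order $m$, and it remains within $\eta$ of $L$. The argument leading to (13) and (2) now applies to the cone of polynomials of degree at most $n$ that are non-negative on $\mathbb R_+$. ∎

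### Corollary 3.2

*Proof.* Take $B=\|L_0^{\le n}\|$ and $\eta=e^{-m}$. Then $C_\rho\Lambda\le n/2+o(n)$, so Theorem 2.3(i) applies for large $n$. The measure $d\mathcal Q'=\xi\,d\mathcal P$ has the required moments, and
$$1+\chi^2(\mathcal Q'\,\|\,\mathcal P)=\|L^{\le m}\|^2+\|\xi^{>m}\|^2\le\|L^{\le m}\|^2+\big(\rho^{m+1}B+e^{-m}\big)^2 .$$
The last term is exponentially small in $n$, because $\log B=o(n)$.

Finally, $\|L^{\le m}\|\le B$. The remaining claims follow from $\mathcal Q'(E)\le\|\xi\|\,\mathcal P(E)^{1/2}$ for every event $E$, and from $\|\xi-1\|_1^2\le\chi^2(\mathcal Q'\,\|\,\mathcal P)$. ∎
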